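\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ts}{\theta^{\ast}}

\begin{document}

\title{Sharp Posterior Convergence and Efficient Adaptive Mechanisms for Bayesian Frequency Estimation Under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When private categorical data arrive one at a time, the mechanism that randomizes them can be tuned to what has already been learned. The algorithm AdOBEst-LDP of Ayd{\i}n and Y{\i}ld{\i}r{\i}m does this by posterior sampling under $\epsilon$-local differential privacy (LDP). Its posterior is known to converge in probability at every rate slower than $n^{-1/2}$. We prove a sub-Gaussian bound at the rate $n^{-1/2}$ itself, valid for every sample size, adaptation rule, Dirichlet prior and true distribution $\theta$. We also show that exact posterior sampling is not needed for the adaptation to succeed: one Gibbs sweep per observation suffices.

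We then determine the best constant in front of this rate. (i) With a suitable mechanism, the posterior mean attains the exact local minimax $\ell_p^p$ risk among all fully interactive $\epsilon$-LDP protocols, at every interior $\theta$ and for every $p\ge1$. The original mechanism misses this variance by a factor of order at least $K$, the number of categories. (ii) For large $K$ and bounded $K\max_k\theta_k$, adaptation improves on the worst-case optimal variance when $\sqrt K\|\theta\|_2\tanh(\epsilon/2)$ is above $1$, and does not when it is below $1$. (iii) The largest improvement over all $\theta$ is, for large $K$, an explicit factor $G(\epsilon)<4$.

\textbf{Keywords:} Local differential privacy, frequency estimation, posterior contraction, asymptotic efficiency, Gibbs sampling
\end{abstract}

\section{Introduction}\label{sec:intro}
Surveys and usage statistics call for the distribution of a sensitive categorical variable. We model the variable as $X\sim\text{Cat}(\ts)$ on $[K]=\{1,\ldots,K\}$, $K\ge2$. In the local model of privacy, the aggregator who estimates $\ts$ sees only a randomized version $Y$ of each $X$.

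\begin{defn}[Local differential privacy]
A mechanism is a conditional distribution $g(y|x)$ from $[K]$ to a finite set. For $\epsilon>0$, it is $\epsilon$-LDP if $g(y|x)\le e^{\epsilon}g(y|x')$ for all $x,x',y$.
\end{defn}

\citet{AY} proposed AdOBEst-LDP, which chooses each user's mechanism from a posterior sample based on the earlier responses. Their mechanism, randomly restricted randomized response (RRRR), favors a subset $S$ of likely categories. Their main result, Theorem 3, states that for each $a<1$ the posterior mass of $\{\|\theta-\ts\|^2\le cn^{-a}\}$ tends to $1$ in probability, provided the prior density is bounded, and bounded away from zero near $\ts$. Their Theorem 4 states that the best subset is chosen with probability tending to $1$ if the posterior is sampled exactly. They leave open how far RRRR is from an optimal mechanism.

\paragraph{Contribution:} We strengthen both theorems and settle the last question in the large-sample limit.
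\begin{itemize}
\item \textbf{Finite-sample convergence:} The expected posterior mass beyond distance $r$ from $\ts$ is at most $Ce^{-cnr^2}$ for all $n$ and $r$, under a weaker condition on the prior (Theorem \ref{thm:conv}). For the uniform prior the constants are explicit, and their dependence on $K$ is sharp for RRRR up to a factor $\ln K$.
\item \textbf{Subset selection without exact sampling:} The expected number of wrong subsets up to time $n$ is $\mathcal O(1)$ under exact sampling and $\mathcal O(\ln n)$ with a single Gibbs sweep per step (Theorem \ref{thm:select}).
\item \textbf{The exact constant:} With RRRR replaced by the solution of a convex program, the posterior is asymptotically normal and its mean is locally minimax, constant included, among all interactive protocols. No rule for choosing $S$ brings RRRR within a factor $o(K)$ of this variance (Theorem \ref{thm:eff}).
\item \textbf{The value of adaptation:} For large $K$, we find the threshold of unevenness at which adaptation starts to beat the minimax constant of \citet{YB}, and the exact maximal gain, with an explicit mechanism that attains it (Theorem \ref{thm:gain}).
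\end{itemize}

\paragraph{Outline:} Section \ref{sec:lit} reviews related work and Section \ref{sec:problem} fixes the setting. Sections \ref{sec:mech} and \ref{sec:sampling} describe the mechanisms and the samplers. Section \ref{sec:theory} states the theorems and Section \ref{sec:concl} discusses their limits. Proofs are in the appendix.

\section{Related Literature}\label{sec:lit}
The minimax order of frequency estimation for $\epsilon\le1$ is due to \citet{DJW}. \citet{YB} found the exact worst-case constant for the $\ell_p^p$ loss, $1\le p\le2$, when all users apply the same mechanism. Their worst case is the uniform distribution. We find the optimal constant at every interior distribution, and describe when it is smaller than theirs.

The closest work on pointwise optimality is \citet{St}. It proves convolution and local minimax theorems for sequentially interactive protocols in regular models, and for a scalar parameter it identifies the optimal variance and attains it in two stages. Theorem \ref{thm:eff} is a counterpart for the vector of frequencies. It is attained by posterior sampling, and its lower bound allows users to be queried repeatedly. Such fully interactive protocols are more powerful in some problems \citep{JMNR}. \citet{BCO} bound the Fisher information for them, which gives minimax orders. The reduction of mechanism design to staircase mechanisms is due to \citet{KOV}, and was developed for a single channel by \citet{AG25,AG26} and \citet{NPL}. We use it as a tool.

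Posterior contraction for dependent data can be derived from tests \citep{GV}, and the rate $n^{-1/2}$ is the one that theory leads one to expect. \citet{Mou} give finite-sample bounds for independent data. \citet{Br} proves limit theorems for log-concave posteriors, and \citet{DNJ} prove Bernstein--von Mises theorems for adaptive Gaussian linear models and exponential-family bandits. Theorem \ref{thm:conv} differs in being non-asymptotic and uniform over adaptation rules at once. Its proof combines the Hellinger exponential inequality \citep{Zh}, Gaussian mixtures of supermartingales as in \citet{APS}, and the shrinking of the simplex used by \citet{BK}.

Approximate inference can make Thompson sampling fail \citep{Phan}, although Langevin samplers retain logarithmic regret under strong log-concavity \citep{Maz}. Our treatment of the Gibbs sampler uses no mixing estimate. It transfers to the sampler the Kullback--Leibler potential that \citet{CT} used for alternating minimization and EM.

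\section{Problem definition and general framework}\label{sec:problem}
Let $\Delta$ be the probability simplex and let $X_1,X_2,\ldots$ be i.i.d.\ $\text{Cat}(\ts)$, $\ts\in\Delta$. All mechanisms are $\epsilon$-LDP. We write $g_y=(g(y|x))_{x\in[K]}$ and discard outputs with $g_y=0$.

In an \emph{adaptive scheme}, the aggregator picks a mechanism $g_t$ using $Y_{1:t-1}$ and its own randomness, and user $t$ returns $Y_t\sim g_t(\cdot|X_t)$. For a prior $\eta$, the posterior and its mean are
\[
\Pi_n(\dd\theta)\propto\eta(\dd\theta)\prod_{t=1}^n\theta^\top g_{t,Y_t},\qquad \hat\theta_n=\int\theta\,\Pi_n(\dd\theta).
\]
AdOBEst-LDP is the scheme in which $g_t$ is a function of an exact or approximate sample $\Theta_{t-1}$ from $\Pi_{t-1}$.

Let $\|\cdot\|$ be the Euclidean norm, $T=\{v\in\mathbb R^K:\one^\top v=0\}$, and $H$ the orthogonal projection onto $T$. Inverses, determinants, eigenvalues and Gaussian laws are taken on $T$, and operators on $T$ are viewed as $K\times K$ matrices that annihilate $\one$. Put
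\[
\gamma=e^\epsilon-1,\qquad V_0=\frac{4e^\epsilon}{\gamma^2}=\frac1{\sinh^2(\epsilon/2)}.
\]
The Fisher information and the \emph{curvature} of a mechanism are
\[
F(\theta;g)=\sum_y\frac{Hg_yg_y^\top H}{\theta^\top g_y},\qquad
\lambda(g)=\min_{v\in T,\,\|v\|=1}\ \sum_y\frac{(v^\top g_y)^2}{\max_xg(y|x)}.
\]
By privacy, the least eigenvalue of $F(\theta;g)$ lies between $\lambda(g)$ and $e^\epsilon\lambda(g)$ for every $\theta\in\Delta$.

Fix $p\ge1$ and let $c_p=E|\mathcal N(0,1)|^p$. We normalize the $\ell_p^p$ risk of an estimator $\tilde\theta$ so that it reads as a variance per category:
\[
\mathcal R_n(\tilde\theta,\theta)=n\left(\frac{E_\theta\|\tilde\theta-\theta\|_p^p}{Kc_p}\right)^{2/p}.
\]
The case $p=1$ corresponds to total variation, the error measure of \citet{AY}. An error distributed as $\mathcal N(0,(nF)^{-1})$ has normalized risk
\[
V_p(F)=\Big(\frac1K\sum_{k}(F^{-1})_{kk}^{p/2}\Big)^{2/p}.
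\]
We set $V_p(F)=\infty$ for singular $F$, and $V_p^\ast(\theta)=\inf_gV_p(F(\theta;g))$.

\section{Constructing efficient randomized response mechanisms}\label{sec:mech}
\subsection{The information in RRRR}
Fix $\kappa\in(0,1)$. For $S\subsetneq[K]$ let $k=|S|$, $m=K-k$ and $a=e^{\kappa\epsilon}$. Let $b=\min\{e^\epsilon,(m-1)/(ae^{-\epsilon}m-1)\}$ if $k>0$ and $ae^{-\epsilon}m>1$, and $b=e^\epsilon$ otherwise. RRRR is the mechanism
\begin{equation}\label{eq:rrrr}
g^S(y|x)=\frac1{a+k}\times\begin{cases}a^{\mathbb I(x=y)}&y\in S,\\ 1/m&y\notin S,\ x\in S,\\ a\,b^{\mathbb I(x=y)}/(b+m-1)&y\notin S,\ x\notin S.\end{cases}
\end{equation}
It is $\epsilon$-LDP by \citet[Theorem 1]{AY}.

\begin{prop}\label{prop:rrrr}
For all $S\subsetneq[K]$ and $\theta\in\Delta$,
\[
\lambda(g^S)\ge\frac{4(1-e^{-\min\{\kappa,1-\kappa\}\epsilon})^2}{(K+1)^2},\qquad \Tr F(\theta;g^S)\le(1+e^\epsilon)\gamma^2.
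\]
\end{prop}

\subsection{Mixtures of unary encodings}
The trace in Proposition \ref{prop:rrrr} does not grow with $K$. The following mechanisms do better. Take a random index $j$ with finitely many values, levels $l_j\in(0,1]$, and vectors $m_j\in[l_j,l_je^\epsilon]^K$ with $E\,m_j=\one$. Given $j$, let $L\in\{l_j,l_je^\epsilon\}^K$ have independent coordinates and mean $m_j$. Let $\mu$ be the law of $y=(j,L)$, and set
\begin{equation}\label{eq:unary}
g(y|x)=\mu(y)L(x).
\end{equation}
This is a mechanism because $E_\mu L=\one$, and it is clearly $\epsilon$-LDP. With a bounded number of indices, a response takes $\mathcal O(K)$ time to draw.

\begin{prop}\label{prop:unary}
Suppose that $\sigma_k^2:=E[(l_je^\epsilon-m_j(k))(m_j(k)-l_j)]>0$ for all $k$. Then \eqref{eq:unary} satisfies
\[
(F(\theta;g)^{-1})_{kk}\le\frac{\max_j\theta^\top m_j+\gamma\theta_k}{\sigma_k^2}.
\]
\end{prop}

A single index with $m_0=\one$ and $l_0=(1+e^{-\epsilon})/2$ gives the optimized unary encoding $g^0$ of \citet{Wang}. It has $\sigma_k^2=1/V_0$, and $\lambda(g^0)\ge e^{-\epsilon}/V_0$ because $\max L\le e^\epsilon$.

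\subsection{The optimal mechanism}
A staircase mechanism outputs a set $A\subseteq[K]$ with probability $g^w(A|x)=w_A(1+\gamma\mathbb I(x\in A))$. Its weights range over the polytope $W=\{w\ge0:\sum_Aw_A(\one+\gamma\one_A)=\one\}$, and $F(\theta;g^w)$ is linear in $w$.

\begin{prop}\label{prop:opt}
The function $w\mapsto V_p(F(\theta;g^w))^{p/2}$ is convex on $W$, with minimum $V_p^\ast(\theta)^{p/2}$. All minimizers have the same information matrix $F^\ast(\theta)$, which is continuous on $\Delta$. Their curvatures are bounded away from zero, uniformly in $\theta\in\Delta$.
\end{prop}

We fix a measurable choice of minimizer and denote the resulting mechanism by $g^\ast_\theta$.

\section{Posterior sampling}\label{sec:sampling}
We consider two ways of producing $\Theta_n$, starting from a fixed interior point $\Theta_0$. \emph{Exact sampling} draws $\Theta_n\sim\Pi_n$. \emph{Gibbs sampling}, for the prior $\text{Dir}(\rho_1,\ldots,\rho_K)$, applies a fixed number $n_G\ge1$ of the following sweeps to $\Theta_{n-1}$. From the current state $\theta$, draw independent labels $\tilde X_1,\ldots,\tilde X_n$ with $\mathbb P(\tilde X_t=k)\propto\theta_kg_t(Y_t|k)$. Let $N_k$ count the labels equal to $k$, and move to $\theta'\sim\text{Dir}(\rho_1+N_1,\ldots,\rho_K+N_K)$. This is the sampler of \citet[Section 5.2]{AY}. We write $\rho_+=\sum_k\rho_k$.

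\section{Theoretical analysis}\label{sec:theory}
\subsection{Convergence of the posterior distribution}
\begin{asmp}\label{as:curv}
There is a constant $\lambda>0$ such that $\lambda(g_t)\ge\lambda$ for all $t$.
\end{asmp}
\begin{asmp}\label{as:prior}
There are $C_1,C_2,D>0$ such that $C_1r^D\le\eta(\|\theta-\ts\|\le r)\le C_2r^D$ for $0<r\le1$.
\end{asmp}
By Proposition \ref{prop:rrrr}, Assumption \ref{as:curv} holds for RRRR with any utility function and any sampler, including stochastic gradient Langevin dynamics (SGLD). Assumption \ref{as:prior} holds for the priors allowed by \citet{AY}. It also holds for every Dirichlet prior at every $\ts\in\Delta$, which their condition does not (Lemma \ref{lem:prior}).

\begin{thm}\label{thm:conv}
Consider any adaptive scheme that satisfies Assumption \ref{as:curv}, and any $\ts\in\Delta$.
\begin{enumerate}[(i)]
\item Under Assumption \ref{as:prior}, there is a constant $C$, depending only on $K,\epsilon,\lambda,C_1,C_2,D$, such that
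\[
E_{\ts}\big[\Pi_n(\|\theta-\ts\|>r)\big]\le Ce^{-n\lambda r^2/48}\qquad\text{for all }n\ge1,\ r>0.
\]
\item If the prior is Dirichlet with all $\rho_k\ge1$, then, with $\Lambda=1+3e^{2\epsilon}\gamma^2/\lambda$,
\[
E_{\ts}\int e^{n\lambda\|\theta-\ts\|^2/16}\,\Pi_n(\dd\theta)\le2^{\rho_+-1}\Lambda^{(K-1)/2}\qquad\text{for all }n\ge1.
\]
\end{enumerate}
\end{thm}

Part (i) gives contraction at the rate $n^{-1/2}$. Taking $r^2=cn^{-a}$ recovers Theorem 3 of \citet{AY} with the summable error bound $C\exp(-c\lambda n^{1-a}/48)$, so that convergence is also almost sure. For the uniform prior, part (ii) and Jensen's inequality give
\begin{equation}\label{eq:mse}
E_{\ts}\|\hat\theta_n-\ts\|^2\le E_{\ts}\int\|\theta-\ts\|^2\,\Pi_n(\dd\theta)\le\frac{8(K-1)\ln(4\Lambda)}{n\lambda}.
\end{equation}
Let $\epsilon\le1$. For RRRR the right-hand side is $\mathcal O(K^3\ln K/(n\epsilon^2))$, and no bound valid for all subset rules can be of smaller order than $K^3/(n\epsilon^2)$ (Remark \ref{rem:sharp}). For schemes with $\lambda$ of order $\epsilon^2$, such as $g^0$, it is $\mathcal O(K/(n\epsilon^2))$. This is the minimax order when $n\epsilon^2\ge K^2$ \citep{DJW}.

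\subsection{Selecting the best subset}
\begin{thm}\label{thm:select}
Let Assumption \ref{as:curv} hold.
\begin{enumerate}[(i)]
\item Under exact sampling and Assumption \ref{as:prior}, $P_{\ts}(\|\Theta_n-\ts\|>r)\le Ce^{-n\lambda r^2/48}$ for all $n\ge1$ and $r>0$.
\item Under Gibbs sampling with all $\rho_k\ge1$, we have $E_{\ts}\|\Theta_n-\ts\|^2\to0$ and
\[
\sum_{t=0}^{n-1}E_{\ts}\|\Theta_t-\ts\|^2\le C'(1+\ln n),
\]
where $C'$ depends on neither $n$ nor $\ts$.
\end{enumerate}
In particular, suppose RRRR is run with $S_t=S(\Theta_{t-1})$, where the rule $S(\cdot)$ equals $S^\ast$ in a neighborhood of $\ts$. Then $P_{\ts}(S_n=S^\ast)\to1$ in both cases. The expected number of $t\le n$ with $S_t\ne S^\ast$ is $\mathcal O(1)$ in case (i) and $\mathcal O(\ln n)$ in case (ii).
\end{thm}

The condition on $S(\cdot)$ holds under Assumptions 2--4 of \citet{AY}, which ask for distinct components of $\ts$ and a continuous utility with a unique maximizer. Their bound on the number of wrong subsets is $o(n)$, for exact sampling only.

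\subsection{Efficiency among all interactive protocols}
\begin{defn}\label{def:protocol}
An $\epsilon$-LDP protocol for $n$ users produces a transcript $Z$ whose density given $X_{1:n}=x_{1:n}$, with respect to some $\sigma$-finite measure, is $\prod_{t=1}^nq_t(z|x_t)$, where $0<q_t(z|x)\le e^\epsilon q_t(z|x')$ for all $t,z,x,x'$.
\end{defn}
The transcript includes the aggregator's randomness. The definition covers adaptive schemes, and also protocols that query users repeatedly in an adaptive order. Indeed, the probability of a transcript is a product over its messages, which can be grouped by user, and privacy of the whole transcript bounds the ratio for each group.

\begin{thm}\label{thm:eff}
Let $\theta_0$ be an interior point of $\Delta$.
\begin{enumerate}[(i)]
\item Run AdOBEst-LDP with $g_t=g^\ast_{\Theta_{t-1}}$, a Dirichlet prior with all $\rho_k\ge1$, and exact or Gibbs sampling. Let $\theta_n\to\theta_0$ and $\Sigma=F^\ast(\theta_0)^{-1}$. Under $P_{\theta_n}$,
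\[
\mathrm{TV}\big(\Pi_n,\mathcal N(\hat\theta_n,\Sigma/n)\big)\to0\text{ in probability},\qquad\sqrt n(\hat\theta_n-\theta_n)\Rightarrow\mathcal N(0,\Sigma),
\]
and $\mathcal R_n(\hat\theta_n,\theta_n)\to V_p^\ast(\theta_0)$.
\item For all sequences of $\epsilon$-LDP protocols, estimators $\tilde\theta_n$, and numbers $b_n\to\infty$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\Delta:\ \|\theta-\theta_0\|\le b_n/\sqrt n}\mathcal R_n(\tilde\theta_n,\theta)\ge V_p^\ast(\theta_0).
\]
\item If the protocols are adaptive schemes that use RRRR, with any rule for the subsets, the left-hand side in (ii) is at least $(K-1)^2/(K(1+e^\epsilon)\gamma^2)$.
\end{enumerate}
\end{thm}

Since $\theta_n$ is arbitrary in (i), the posterior mean attains the bound in (ii) whenever $b_n=o(\sqrt n)$.

\subsection{The value of adaptation}
As $K\to\infty$, the worst-case constant of \citet{YB} tends to $V_0$ in our normalization. We now compare $V_p^\ast(\theta)$ with $V_0$. Let $\chi(\theta)=K\|\theta\|^2-1$, which is the variance of $K\theta_k$ for a uniformly random $k$. Let $\chi_B(\theta)$ be the variance of $\min\{K\theta_k,B\}$. Define
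\[
G(\epsilon)=\begin{cases}\cosh^2(\epsilon/2)&e^\epsilon\le3,\\ 4e^{-\epsilon}\big(\sqrt{e^\epsilon+1}-1\big)^2&e^\epsilon>3.\end{cases}
\]

\begin{thm}\label{thm:gain}
Fix $\epsilon>0$ and $p\ge1$.
\begin{enumerate}[(i)]
\item For all $K$ and $\theta$, $\ (1-1/K)^2\,V_0/G(\epsilon)\le V_p^\ast(\theta)\le(1+e^{p\epsilon}/K)^{2/p}\,V_0$.
\item If $\chi(\theta)\le V_0$, then $V_p^\ast(\theta)\ge(1-2/K)^3V_0$.
\item For all $B,\delta>0$ there are $c>0$ and $K_0$ such that $V_p^\ast(\theta)\le(1-c)V_0$ whenever $K\ge K_0$ and $\chi_B(\theta)\ge V_0+\delta$.
\item Let $K\to\infty$, and let $\theta$ put mass $1-o(1)$ on a set of $o(K)$ categories. Then $V_p^\ast(\theta)\to V_0/G(\epsilon)$.
\item For every mechanism $g$ and every $\theta$, some permutation $\theta'$ of $\theta$ satisfies
\[
V_p(F(\theta';g))\ge\frac{(1-1/K)^2V_0}{1+\gamma^2\|\theta\|^2/2}.
\]
\end{enumerate}
\end{thm}

If $K\max_k\theta_k\le B$, then $\chi_B=\chi$. Parts (i)--(iii) then locate a sharp threshold at $\chi(\theta)=V_0$, that is, at $\sqrt K\|\theta\|\tanh(\epsilon/2)=1$. Part (v) shows that the gain is due to adaptation: when $\|\theta\|\to0$, no fixed mechanism obtains it for all labelings of the categories. By part (i) and Theorem \ref{thm:eff}(iii), the asymptotic variance under RRRR exceeds the optimum by a factor of at least $(1-o(1))K/(4e^\epsilon(1+e^\epsilon))$.

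The mechanism behind part (iv) uses a set $S$ of likely categories, as RRRR does, but in the opposite way. Most of the time it treats the members of $S$ as one category and spends its resolution on the others.

\begin{ex}[\textbf{Numerical illustration}]
\citet{AY} draw $\ts$ from $\text{Dir}(\rho,\ldots,\rho)$. Write $\ts$ as normalized independent gamma variables. By the law of large numbers, $\chi(\ts)\to1/\rho$ in probability as $K\to\infty$, and $\chi_B(\ts)$ converges to a limit that tends to $1/\rho$ as $B\to\infty$. The threshold is therefore $\rho=\sinh^2(\epsilon/2)$, with a gain below it and none above it. For their values $\epsilon=0.5,1,5$, the thresholds are about $0.064$, $0.272$ and $36.6$, and the maximal gains $G(\epsilon)$ are about $1.06$, $1.27$ and $3.40$. Geometrically decaying frequencies attain these gains, by part (iv).
\end{ex}

\section{Conclusion}\label{sec:concl}
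The posterior of AdOBEst-LDP contracts at the rate $n^{-1/2}$ with Gaussian tails, however the subsets are chosen. With the mechanism $g^\ast_\theta$, the algorithm attains the best constant available to any locally private protocol, even with one Gibbs sweep per step.

Some limits should be noted. Theorems \ref{thm:select} and \ref{thm:eff}(i) do not cover SGLD. The program for $g^\ast_\theta$ has $2^K$ variables, although all upper bounds in Theorem \ref{thm:gain} come from the explicit mechanisms \eqref{eq:unary}. Finally, Theorem \ref{thm:eff} lets $n\to\infty$ at a fixed interior point. It does not describe sample sizes at which most categories cannot yet be told apart from zero, so it does not conflict with the empirical advantage of RRRR over standard randomized response for very uneven distributions.

\appendix
\section{Proofs}
\subsection{Preliminary results}
For a mechanism $g$ and $\theta\in\Delta$, the \emph{likelihood vector} of an output $y$ is $L=g_y/\theta^\top g_y$. It satisfies $\min L\le1\le\max L\le e^\epsilon\min L$. Hence its entries lie in $[e^{-\epsilon},e^\epsilon]$ and differ by at most $\gamma$. When $y$ has probability $\theta^\top g_y$,
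\begin{equation}\label{eq:L}
\|HL\|^2\le K\gamma^2/4,\qquad EL=\one,\qquad F(\theta;g)=E[HLL^\top H].
\end{equation}
A bar denotes the average of the entries of a vector. If these lie in $[a,b]$, averaging $(b-L(k))(L(k)-a)\ge0$ gives the Bhatia--Davis inequality
\begin{equation}\label{eq:BD}
\|HL\|^2/K\le(b-\bar L)(\bar L-a).
\end{equation}
For positive definite $F$ on $T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:var}
1/(F^{-1})_{kk}=\min\{v^\top Fv:\ v\in T,\ v_k=1\}.
\end{equation}
The function $V_p$ is non-increasing in the positive semidefinite order and continuous with values in $(0,\infty]$. The case $Q=H$ of the next lemma is essentially a step in \citet{YB}.

\begin{lem}\label{lem:trace}
Let $F$ be positive definite on $T$, and let $Q$ be the orthogonal projection onto a subspace of $T$. Then $V_p(F)\Tr(QF)\ge K\big(\frac1K\sum_kQ_{kk}^{2/3}\big)^3$. In particular, $V_p(F)\Tr F\ge(K-1)^2/K$.
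\end{lem}
\begin{proof}
Applying \eqref{eq:var} to the $k$th column of $Q$ gives $Q_{kk}^2\le(F^{-1})_{kk}(QFQ)_{kk}$. By H\"older's inequality, $\sum_kQ_{kk}^{2/3}\le\big(\sum_k(F^{-1})_{kk}^{1/2}\big)^{2/3}\Tr(QF)^{1/3}$. Cube this and use $V_1\le V_p$.
\end{proof}

\begin{lem}\label{lem:prior}
Assumption \ref{as:prior} holds if $\eta$ has a density bounded away from $0$ and $\infty$ near $\ts$. It also holds for every Dirichlet prior and every $\ts\in\Delta$.
\end{lem}
\begin{proof}
Only small $r$ matters. Near $\ts$, the simplex coincides with a cone with vertex $\ts$, so the first claim holds with $D=K-1$. Near $\ts$, a Dirichlet density is within constant factors of $\prod_{k:\ts_k=0}\theta_k^{\rho_k-1}$, which is locally integrable and homogeneous in $\theta-\ts$. So the second claim holds with $D=K-1+\sum_{k:\ts_k=0}(\rho_k-1)>0$.
\end{proof}

\subsection{Proofs about the mechanisms}
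\begin{proof}[Proof of Proposition \ref{prop:rrrr}]
Let $v\in T$ and $v_\circ=m^{-1}\sum_{y\notin S}v_y$. From \eqref{eq:rrrr},
\[
(a+k)\,v^\top g^S_y=\begin{cases}(a-1)v_y&y\in S,\\ (a-1)v_\circ+\frac{a(b-1)}{b+m-1}(v_y-v_\circ)&y\notin S.\end{cases}
\]
In these two cases $(a+k)\max_xg^S(y|x)$ equals $a$ and $ab/(b+m-1)$. The cross terms sum to zero, so
\begin{equation}\label{eq:form}
\sum_y\frac{(v^\top g^S_y)^2}{\max_xg^S(y|x)}=\frac{(a-1)^2}{a(a+k)}\Big[\sum_{y\in S}v_y^2+\frac{b+m-1}{b}\,mv_\circ^2\Big]+\frac{a(b-1)^2\sum_{y\notin S}(v_y-v_\circ)^2}{b(a+k)(b+m-1)}.
\end{equation}
We have $\|v\|^2=\sum_{y\in S}v_y^2+mv_\circ^2+\sum_{y\notin S}(v_y-v_\circ)^2$, $a+k\le a(k+1)$ and $b+m-1\le bm$. Therefore $\lambda(g^S)\ge(1-1/\min\{a,b\})^2/((k+1)m)$. The definition of $b$ implies $b\ge e^\epsilon/a$, and $(k+1)m\le(K+1)^2/4$. This proves the first bound.

For $y\in S$ the likelihood vector is constant outside $\{y\}$, so $\|HL\|^2\le\gamma^2$. For $y\notin S$ it is constant outside $S\cup\{y\}$, so $\|HL\|^2\le(k+1)\gamma^2$. Since $\mathbb P(Y\notin S)\le a/(a+k)$, the trace is at most $\gamma^2(1+ka/(a+k))\le\gamma^2(1+e^\epsilon)$.
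\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unary}]
Let $b_k=\max_j\theta^\top m_j+\gamma\theta_k$. For $v\in T$ put $U=\sum_k(v_k/b_k)(L(k)-m_j(k))$. Then
\[
v^\top F(\theta;g)v=E_\mu\frac{(v^\top L)^2}{\theta^\top L}\ge2E_\mu[U\,v^\top L]-E_\mu[U^2\,\theta^\top L].
\]
Given $j$, the variables $L(k)-m_j(k)$ are independent, centered and bounded by $\gamma$, and their variances have expectation $\sigma_k^2$. Hence $E_\mu[U\,v^\top L]=\sum_kv_k^2\sigma_k^2/b_k$ and
\[
E_\mu[U^2\theta^\top L]=E_\mu[U^2\theta^\top m_j]+\sum_k\theta_k\frac{v_k^2}{b_k^2}E_\mu(L(k)-m_j(k))^3\le\sum_k\frac{v_k^2\sigma_k^2}{b_k}.
\]
So $v^\top F(\theta;g)v\ge\sum_kv_k^2\sigma_k^2/b_k$, and \eqref{eq:var} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
We first recall the reduction of \citet{KOV}. Each $g_y$ is a multiple of a point of $[1,e^\epsilon]^K$, so $g_y=\sum_Aw_{y,A}(\one+\gamma\one_A)$ with $w_{y,A}\ge0$. Then $w_A=\sum_yw_{y,A}$ defines a point of $W$. The map $q\mapsto(v^\top q)^2/\theta^\top q$ is convex and homogeneous, hence subadditive, so $F(\theta;g)\preceq F(\theta;g^w)$. Thus $V_p^\ast(\theta)$ is attained on the compact set $W$.

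Proposition \ref{prop:unary} for $g^0$ gives $V_p^\ast(\theta)\le e^\epsilon V_0$. This bounds the trace of the inverse information of any minimizer uniformly in $\theta$, and so bounds its curvature from below.

By \eqref{eq:var}, $1/(F^{-1})_{kk}$ is concave in $F$. Since $x\mapsto x^{-p/2}$ is decreasing and strictly convex, $V_p^{p/2}$ is convex. If $F_0$ and $F_1$ are both optimal, equality in this convexity forces each $(F^{-1})_{kk}$ to take the same value at $F_0$, $F_1$ and $(F_0+F_1)/2$. As $\Tr F^{-1}$ is strictly convex, $F_0=F_1$.

Finally, let $\theta_i\to\theta$. By continuity of $(\theta,w)\mapsto V_p(F(\theta;g^w))$, every limit point of minimizers at $\theta_i$ is a minimizer at $\theta$. Uniqueness gives $F^\ast(\theta_i)\to F^\ast(\theta)$.
\end{proof}

\subsection{Proofs for the convergence of the posterior distribution}
Let $d=K-1$, and let $E_{t-1}$ denote expectation given everything up to and including the choice of $g_t$. Let $L_t$ be the likelihood vector of $Y_t$ at $\ts$, and $\xi_t=HL_t$. With $v=\theta-\ts$, the log-likelihood ratio is
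\[
\ell_n(\theta)=\sum_{t=1}^n\ln\theta^\top L_t=\sum_{t=1}^n\ln(1+\xi_t^\top v).
\]

\begin{lem}\label{lem:env}
Under Assumption \ref{as:curv}, there is a random variable $M_n>0$ with $E_{\ts}M_n\le1$ such that, simultaneously for all $\theta\in\Delta$,
\[
\ell_n(\theta)\le d\ln\Lambda+2\ln M_n-n\lambda\|\theta-\ts\|^2/8.
\]
\end{lem}
\begin{proof}
We extend the square root to the real line. With $z_0=e^{-\epsilon}$, let $f(z)=\sqrt z$ for $z\ge z_0$ and $f(z)=\sqrt{z_0}\,e^{(z-z_0)/(2z_0)}$ for $z<z_0$. This function is positive and $C^1$. Away from $z_0$ it satisfies $(\ln f)''\ge-e^{2\epsilon}/2$ and $f''\le e^{2\epsilon}/4$. For $w\in T$ define
\[
\Psi(w)=\sum_{t=1}^n\big\{\ln f(1+\xi_t^\top w)+1-E_{t-1}f(1+\xi_t^\top w)\big\}.
\]
Since $xe^{1-x}\le1$, successive conditioning gives $Ee^{\Psi(w)}\le1$. Let $\beta=n\lambda/8$, and let $M_n$ be the integral of $e^\Psi$ against $\mathcal N(0,H/\beta)$. Then $EM_n\le1$.

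Let $v=\theta-\ts$ with $\theta\in\Delta$. Then $1+\xi_t^\top v\ge z_0$ for every possible output, so
\[
1-E_{t-1}f(1+\xi_t^\top v)=\frac12\sum_y\Big(\sqrt{\theta^\top g_{t,y}}-\sqrt{\theta^{\ast\top}g_{t,y}}\Big)^2\ge\frac18\sum_y\frac{(v^\top g_{t,y})^2}{\max_xg_t(y|x)}.
\]
Hence $\Psi(v)\ge\ell_n(\theta)/2+\beta\|v\|^2$.

The bounds on the second derivatives give $\Psi(v+w)\ge\Psi(v)+\nabla\Psi(v)^\top w-w^\top Aw/2$ for all $w\in T$, where
\[
A=e^{2\epsilon}\sum_{t=1}^n\Big(\frac12\xi_t\xi_t^\top+\frac14E_{t-1}\xi_t\xi_t^\top\Big),\qquad\Tr A\le\frac3{16}e^{2\epsilon}nK\gamma^2\le\frac38e^{2\epsilon}nd\gamma^2.
\]
Insert this in the definition of $M_n$. A linear term in the exponent can only increase a centered Gaussian integral, so
\[
M_n\ge e^{\Psi(v)-\beta\|v\|^2/2}\det(H+A/\beta)^{-1/2}.
\]
By the AM--GM inequality, the determinant is at most $(1+\Tr A/(d\beta))^d\le\Lambda^d$. Therefore $\ln M_n\ge\ell_n(\theta)/2+\beta\|v\|^2/2-(d/2)\ln\Lambda$, which is the claim.
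\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
(i) Here $C$ may change from line to line. After enlarging $C_2$ to be at least $1$, the upper bound in Assumption \ref{as:prior} holds for all $r$. Thus
\[
\int e^{-n\lambda\|v\|^2/16}\dd\eta=\int_0^\infty e^{-x}\,\eta\big(\|v\|^2\le16x/(n\lambda)\big)\,\dd x\le Cn^{-D/2}.
\]
By Lemma \ref{lem:env}, $\int_{\|v\|>r}e^{\ell_n}\dd\eta\le CM_n^2n^{-D/2}e^{-n\lambda r^2/16}$.

For the normalizing constant, let $B_n=\{\|v\|\le n^{-1/2}\}$ and $M_n'=\eta(B_n)^{-1}\int_{B_n}e^{-\ell_n}\dd\eta$. Jensen's inequality gives $\int e^{\ell_n}\dd\eta\ge C_1n^{-D/2}/M_n'$. From $1/(1+x)=1-x+x^2/(1+x)$ and \eqref{eq:L},
\[
E_{t-1}(1+\xi_t^\top v)^{-1}\le1+e^\epsilon K\gamma^2\|v\|^2/4,
\]
so $EM_n'\le\exp(e^\epsilon K\gamma^2/4)$. A probability is at most its cube root. Hence
\[
\Pi_n(\|v\|>r)\le C\,M_n^{2/3}(M_n')^{1/3}e^{-n\lambda r^2/48},
\]
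and H\"older's inequality finishes the proof.

(ii) The function $\ell_n$ is concave and vanishes at $\ts$, so $\ell_n((\theta+\ts)/2)\ge\ell_n(\theta)/2$. The prior density at $(\theta+\ts)/2$ is at least $2^{-(\rho_+-K)}$ times its value at $\theta$. Restricting the integral to $(\Delta+\ts)/2$ and changing variables,
\[
\int e^{\ell_n}\dd\eta\ge2^{-d}\,2^{-(\rho_+-K)}\int e^{\ell_n/2}\dd\eta.
\]
In other words, $\int e^{-\ell_n/2}\dd\Pi_n\le2^{\rho_+-1}$. Lemma \ref{lem:env} gives $e^{n\lambda\|v\|^2/16}\le\Lambda^{d/2}M_ne^{-\ell_n/2}$. Integrate against $\Pi_n$ and take expectations.
\end{proof}

\subsection{Proofs for subset selection}
Let $\mathcal K(\theta)=\sum_k\ts_k\ln(\ts_k/\theta_k)$, with terms for $\ts_k=0$ omitted.

\begin{lem}\label{lem:drift}
Let Assumption \ref{as:curv} hold and let all $\rho_k\ge1$. There is a function $R_n\ge0$ of $(g_{1:n},Y_{1:n})$ with $E_{\ts}R_n\le C/n$, uniformly in $\ts$, such that a sweep at time $n$ from any interior $\theta$ to $\theta'$ satisfies
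\[
E'\mathcal K(\theta')\le\mathcal K(\theta)-\lambda\|\theta-\ts\|^2/16+R_n.
\]
Here $E'$ averages over the randomness of the sweep only.
\end{lem}
\begin{proof}
Let $r_k=\frac1n\sum_tL_t(k)/\theta^\top L_t$. The count $N_k$ is a sum of independent Bernoulli variables with total mean $\mu_k=n\theta_kr_k$, so $E'(1-s)^{N_k}\le e^{-\mu_ks}$ for $s\in[0,1]$. With $\psi$ the digamma function,
\[
E'\psi(1+N_k)=\psi(1)+\int_0^1\frac{1-E'(1-s)^{N_k}}s\dd s\ge\psi(1)+\int_0^1\frac{1-e^{-\mu_ks}}s\dd s=\ln\mu_k+\int_{\mu_k}^\infty\frac{e^{-s}}s\dd s.
\]
Since $\psi$ is increasing and $\psi(x)\le\ln x$,
\[
E'\ln\theta_k'=E'\psi(\rho_k+N_k)-\psi(\rho_++n)\ge\ln(\theta_kr_k)-\rho_+/n.
\]
It follows that
\begin{equation}\label{eq:drift}
E'\mathcal K(\theta')\le\mathcal K(\theta)-\sum_k\ts_k\ln r_k+\rho_+/n.
\end{equation}

Let $r_k^\ast=\frac1n\sum_tL_t(k)$ and $\zeta^2=\sum_k\ts_k(r_k^\ast-1)^2$. The $L_t(k)-1$ are martingale differences bounded by $\gamma$, so $E\zeta^2\le\gamma^2/n$. The ratio $r_k/r_k^\ast$ is an average of the numbers $1/\theta^\top L_t$ with weights $L_t(k)/(nr_k^\ast)$. This has two consequences. First, $|\ln(r_k/r_k^\ast)|\le c\|v\|$ with $c=e^\epsilon\gamma\sqrt K/2$. Second, by Jensen's inequality and $\theta^{\ast\top}L_t=1$,
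\[
\sum_k\ts_kr_k^\ast\ln\frac{r_k}{r_k^\ast}\ge-\frac1n\sum_t\sum_k\ts_kL_t(k)\ln\theta^\top L_t=-\frac{\ell_n(\theta)}n.
\]
Also, $\sum_k\ts_kr_k^\ast=1$ and $r_k^\ast\ge e^{-\epsilon}$, so Taylor's formula gives $\sum_k\ts_k\ln r_k^\ast\ge-e^{2\epsilon}\zeta^2/2$. Combining the three estimates,
\[
\sum_k\ts_k\ln r_k\ge-\ell_n(\theta)/n-c\zeta\|v\|-e^{2\epsilon}\zeta^2/2.
\]
Now use Lemma \ref{lem:env} and $c\zeta\|v\|\le\lambda\|v\|^2/16+4c^2\zeta^2/\lambda$ in \eqref{eq:drift}. The claim follows with
\[
R_n=\frac{\rho_++d\ln\Lambda+2\ln M_n}n+\Big(\frac{e^{2\epsilon}}2+\frac{4c^2}\lambda\Big)\zeta^2.
\]
Indeed, $R_n\ge0$ by Lemma \ref{lem:env} at $\theta=\ts$, and $E\ln M_n\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Part (i) is Theorem \ref{thm:conv}(i). For (ii), let $a_t=E\|\Theta_t-\ts\|^2$. Apply Lemma \ref{lem:drift} to the $n_G$ sweeps at time $t$, keeping the negative term only for the first:
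\[
E\mathcal K(\Theta_t)\le E\mathcal K(\Theta_{t-1})-\lambda a_{t-1}/16+n_GC/t.
\]
Since $\mathcal K\ge0$ and $\mathcal K(\Theta_0)\le\max_k\ln(1/\Theta_{0,k})$, summing gives the logarithmic bound.

That bound yields integers $m=m(n)\in[n-\sqrt n,n-1]$ with $a_m\to0$. As $\mathcal K$ is continuous at $\ts$ and vanishes there, the event $\mathcal E=\{\mathcal K(\Theta_m)\le\delta\}$ has probability tending to $1$ for each $\delta>0$. By Lemma \ref{lem:drift} and $R_t\ge0$, we have $E[\mathcal K(\Theta_n)\mathbb I(\mathcal E)]\le\delta+n_GC(n-m)/m$. Pinsker's inequality gives $\|\theta-\ts\|^2\le2\mathcal K(\theta)$, and $\Delta$ is bounded, so $\limsup a_n\le2\delta$. Hence $a_n\to0$.

Finally, there is an $r>0$ such that $S_t\ne S^\ast$ implies $\|\Theta_{t-1}-\ts\|>r$. The last statements follow from (i), or from (ii) and Markov's inequality.
\end{proof}

\subsection{Proofs for efficiency}
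\begin{lem}\label{lem:bvm}
Let Assumption \ref{as:curv} hold, let the prior be Dirichlet with all $\rho_k\ge1$, and let $\theta_n$ tend to an interior point $\theta_0$. Suppose $\frac1n\sum_{t\le n}F(\theta_n;g_t)\to F_0$ in $P_{\theta_n}$-probability, with $F_0$ non-random. Then the conclusions of Theorem \ref{thm:eff}(i) hold with $\Sigma=F_0^{-1}$ and limiting risk $V_p(F_0)$.
\end{lem}
\begin{proof}
Note that $F_0\succeq\lambda H$. Take $\ts=\theta_n$ in the notation above, and put $s_n=n^{-1/2}\sum_t\xi_t$ and $J_n=n^{-1}\sum_t\xi_t\xi_t^\top$. The $\xi_t$ are bounded martingale differences with conditional covariances $F(\theta_n;g_t)$. Hence $J_n\to F_0$ in probability, and $s_n\Rightarrow\mathcal N(0,F_0)$ by the martingale central limit theorem. Taylor's formula gives
\begin{equation}\label{eq:lan}
\sum_t\ln(1+\xi_t^\top h/\sqrt n)=s_n^\top h-h^\top J_nh/2+\mathcal O(\|h\|^3/\sqrt n)
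\end{equation}
whenever $\ts+h/\sqrt n\in\Delta$, with a constant depending only on $K$ and $\epsilon$.

Let $\pi_n(h)$ be the product of $e^{\ell_n}$ and the prior density at $\theta_n+h/\sqrt n$, divided by the prior density at $\theta_0$, and zero outside the simplex. Let $\tilde\pi_n(h)=\exp(s_n^\top h-h^\top F_0h/2)$. By \eqref{eq:lan}, $\pi_n-\tilde\pi_n\to0$ in probability, uniformly on bounded sets. Both functions are bounded by $e^{-\lambda\|h\|^2/8}$ times a tight random variable. For $\pi_n$ this follows from Lemma \ref{lem:env} and the boundedness of the prior density. Therefore $\int(1+\|h\|)|\pi_n-\tilde\pi_n|\,\dd h\to0$ in probability.

Since $\int\tilde\pi_n$ is bounded away from zero, the posterior law of $h$ approaches $\mathcal N(\Sigma s_n,\Sigma)$ in total variation, and $\sqrt n(\hat\theta_n-\theta_n)-\Sigma s_n\to0$, both in probability. This gives the first two conclusions. By Theorem \ref{thm:conv}(ii) and Jensen's inequality, $E\exp(n\lambda\|\hat\theta_n-\theta_n\|^2/16)$ is bounded. So the $p$th moments converge as well.
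\end{proof}

\begin{rem}\label{rem:sharp}
Let $K\ge4$ and $\epsilon\le1$, and run RRRR with a constant set $S$ of size $\lfloor K/2\rfloor$. On the $(m-1)$-dimensional space of $v\in T$ supported outside $S$, the form \eqref{eq:form} is $\mathcal O(\epsilon^2/K^2)\|v\|^2$. So $F(\ts;g^S)$ has $m-1$ eigenvalues that are $\mathcal O(\epsilon^2/K^2)$. At interior $\ts$, Lemma \ref{lem:bvm} gives $nE\|\hat\theta_n-\ts\|^2\to\Tr F(\ts;g^S)^{-1}\ge cK^3/\epsilon^2$ for an absolute $c>0$. This is the sharpness claimed after \eqref{eq:mse}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:eff}(i)]
Assumption \ref{as:curv} holds by Proposition \ref{prop:opt}. By Theorem \ref{thm:conv}(ii) for exact sampling, and Theorem \ref{thm:select}(ii) for Gibbs sampling, $\frac1n\sum_{t\le n}E_{\theta_n}\|\Theta_{t-1}-\theta_n\|^2\to0$. The map $(\theta,w)\mapsto F(\theta;g^w)$ is bounded and uniformly continuous, and $F^\ast$ is continuous. So $F(\theta';g^\ast_\theta)\to F^\ast(\theta_0)$ as $\theta,\theta'\to\theta_0$. Hence Lemma \ref{lem:bvm} applies with $F_0=F^\ast(\theta_0)$.
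\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}(ii) and (iii)]
We may assume $b_n\le n^{1/7}$. Write $P_h$ for the law of $Z$ at $\theta=\theta_0+h/\sqrt n$, $h\in T$. Let $L_t^\theta=q_t(Z|\cdot)/\theta^\top q_t(Z|\cdot)$, $L_t=L_t^{\theta_0}$ and $\xi_t=HL_t$, and define $s_n$ and $J_n$ as in Lemma \ref{lem:bvm}. These vectors obey the same deterministic bounds as likelihood vectors. The density of $Z$ at $\theta$ is $\prod_t\theta^\top q_t(z|\cdot)$, so $\ln(\dd P_h/\dd P_0)$ is given by \eqref{eq:lan}. The remainder there is $o(1)$ uniformly on $\|h\|\le b_n$.

\emph{Step 1: the likelihood vectors average to $\one$.} For $t\ne t'$, the variables $L_t^\theta(x)$ and $L_t^\theta(x)L_{t'}^\theta(x)$ are the densities, relative to $P_h$, of the laws of $Z$ given $X_t=x$ and given $X_t=X_{t'}=x$. Both have $P_h$-mean $1$. So the $L_t^\theta(x)-1$ are centered and uncorrelated in $t$, and $E_h\|\sum_t(L_t^\theta-\one)\|^2\le nK\gamma^2$. Moreover, $L_t=(1+\xi_t^\top h/\sqrt n)L_t^\theta$. For fixed $h$, it follows that $n^{-1/2}\sum_t(L_t-\one)$, and hence $s_n$, is tight under $P_h$.

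\emph{Step 2: the observed information is dominated by that of one mechanism.} For (ii), let $\mathcal C=\{F(\theta_0;g^w):w\in W\}$. For (iii), let $\mathcal C=\{F\succeq0:\Tr F\le\tau\}$ with $\tau=(1+e^\epsilon)\gamma^2$. Both sets are compact. We claim that, for fixed $h$ and $\delta>0$,
\begin{equation}\label{eq:dom}
P_h(J_n\preceq F+\delta H\text{ for some }F\in\mathcal C)\to1.
\end{equation}
For (ii), let $\zeta=\|\frac1n\sum_tL_t-\one\|_\infty$ and $\alpha=\zeta(e^\epsilon+1)/\gamma$. By Step 1, $\alpha\to0$ in probability. When $\alpha<1$, define a mechanism with outputs $0,\ldots,n$ by
\[
g(t|x)=\frac{1-\alpha}nL_t(x)\quad(1\le t\le n),\qquad g(0|x)=1-\sum_{t=1}^ng(t|x)\in[\alpha-\zeta,\alpha+\zeta].
\]
It is $\epsilon$-LDP because $\alpha+\zeta=e^\epsilon(\alpha-\zeta)$, and $F(\theta_0;g)\succeq(1-\alpha)J_n$. By the proof of Proposition \ref{prop:opt}, $F(\theta_0;g)$ is dominated by an element of $\mathcal C$. This gives \eqref{eq:dom}.

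For (iii), Proposition \ref{prop:rrrr} shows that the conditional $P_h$-mean of the bounded variable $\|\xi_t\|^2$ is at most $\tau(1+\mathcal O(n^{-1/2}))$. Thus $\Tr J_n\le\tau+\delta$ with probability tending to $1$. Then \eqref{eq:dom} holds with $F=\tau J_n/(\tau+\delta)$.

\emph{Step 3: the Bayes risk.} This step is the classical Gaussian-prior argument for local minimax bounds. Fix $\delta>0$, let $\varphi$ be the density of $\mathcal N(0,H/\delta)$, and set
\[
\omega(v)=\sum_k\min\{|v_k|^p,1/\delta\},\qquad\Phi_\delta(F)=E\,\omega\big(\mathcal N(0,(F+2\delta H)^{-1})\big).
\]
Write $e^{s_n^\top h-h^\top J_nh/2}\varphi(h)\,\dd h=z_n\,\nu_n(\dd h)$, where $z_n$ is a normalizing constant and $\nu_n$ is Gaussian with covariance $(J_n+\delta H)^{-1}$ and mean $(J_n+\delta H)^{-1}s_n$. Let $\bar P=\int_{\|h\|\le b_n}P_h\,\varphi(h)\,\dd h$. By \eqref{eq:lan}, $\dd\bar P/\dd P_0\le e^{o(1)}z_n$. With $\tilde h=\sqrt n(\tilde\theta_n-\theta_0)$, bounding the supremum by an average gives
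\begin{align*}
\sup_{\|h\|\le b_n}E_h\|\tilde h-h\|_p^p&\ge e^{-o(1)}E_0\Big[z_n\int_{\|h\|\le b_n}\omega(\tilde h-h)\,\nu_n(\dd h)\Big]\\
&\ge e^{-o(1)}\int\Big[\int_{\|h\|\le b_n}\omega(\tilde h-h)\,\nu_n(\dd h)\Big]\dd\bar P.
\end{align*}
Let $\mathcal E_n$ be the intersection of $\{\|s_n\|\le\delta b_n/2\}$ with the event in \eqref{eq:dom}. By Steps 1 and 2 and dominated convergence, $\bar P(\mathcal E_n)\to1$. On $\mathcal E_n$, Chebyshev's inequality gives $\nu_n(\|h\|>b_n)\le4K/(\delta b_n^2)$. The absolute value of a normal variable decreases stochastically when the mean is set to zero or the variance of a centered variable is reduced. Applying this to each coordinate shows that, on $\mathcal E_n$, the inner integral is at least $\min_{\mathcal C}\Phi_\delta-o(1)$. So the limit inferior of the left-hand side is at least $\min_{\mathcal C}\Phi_\delta$.

As $\delta\downarrow0$, the continuous functions $\Phi_\delta$ increase to $Kc_pV_p^{p/2}$. Since $\mathcal C$ is compact, their minima converge to the minimum of the limit. Finally, $\min_{\mathcal C}V_p=V_p^\ast(\theta_0)$ in (ii), and $\min_{\mathcal C}V_p\ge(K-1)^2/(K\tau)$ in (iii) by Lemma \ref{lem:trace}.
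\end{proof}

\subsection{Proof for the value of adaptation}
\begin{proof}[Proof of Theorem \ref{thm:gain}]
In the lower bounds, $g$ is any mechanism with $F=F(\theta;g)$ invertible, and $L$ is its random likelihood vector.

\emph{Part (i).} Proposition \ref{prop:unary} for $g^0$ gives $(F(\theta;g^0)^{-1})_{kk}\le(1+\gamma\theta_k)V_0$. The upper bound follows because, by convexity,
\begin{equation}\label{eq:small}
(1+\gamma\theta_k)^{p/2}\le(1+\gamma\theta_k)^p\le1+e^{p\epsilon}\theta_k.
\end{equation}
For the lower bound, let $\gamma'=1-e^{-\epsilon}$. If $e^\epsilon\le3$, put $r_1=r_2=(\gamma+\gamma')/4$. Otherwise put $r_1=\gamma'(\sqrt{e^\epsilon+1}-1)$ and $r_2=\gamma'$. Let $\nu=\gamma-2r_1$ and $I=r_1^2=G(\epsilon)/V_0$. Then
\begin{equation}\label{eq:dual}
\max_{0\le r\le\gamma}\{r(\gamma-r)-\nu r\}=I=\max_{0\le r\le\gamma'}\{r(\gamma'-r)+\nu r\},
\end{equation}
with maxima at $r_1$ and $r_2$ respectively. The first equality is immediate. For the second, $(\gamma'+\nu)/2=r_2\le\gamma'$ when $e^\epsilon\le3$, and $\nu=I/\gamma'\ge\gamma'$ otherwise.

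By \eqref{eq:BD} and \eqref{eq:dual}, the convex function $x\mapsto\|Hx\|^2/K-\nu(\bar x-1)$ is at most $I$ on $[1,e^\epsilon]^K$ and on $[e^{-\epsilon},1]^K$. The vector $L$ is a convex combination of $L/\min L$ and $L/\max L$, which lie in these two cubes. So the function is at most $I$ at $L$. Taking expectations gives $\Tr F\le KI$, and Lemma \ref{lem:trace} gives the bound.

\emph{Part (ii).} With $l=\min L$, \eqref{eq:BD} gives $\|HL\|^2/K\le(le^\epsilon-\bar L)(\bar L-l)\le\bar L^2/V_0$, where the last step maximizes over $l$. Write $\theta-\one/K=\sqrt{\chi(\theta)/K}\,w$ for a unit vector $w\in T$. Since $(\theta-\one/K)^\top L=1-\bar L$ and $E\bar L=1$,
\begin{equation}\label{eq:threshold}
\Tr F\le\frac K{V_0}\big(1+E(1-\bar L)^2\big)=\frac K{V_0}+\frac{\chi(\theta)}{V_0}\,w^\top Fw.
\end{equation}
If $\chi(\theta)\le V_0$, then $Q=H-ww^\top$ satisfies $\Tr(QF)\le K/V_0$. Apply Lemma \ref{lem:trace}, using $\sum_kQ_{kk}^{2/3}\ge\Tr Q=K-2$.

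\emph{Part (iii).} Let $u_k=\min\{K\theta_k,B\}$ and $z_k=u_k-\theta^\top u$. Then $|z_k|\le B$ and $\theta^\top z=0$. For a uniformly random $k$, the variance of $z_k$ is $\chi_B$. Both $u_k$ and $K\theta_k-u_k$ are non-decreasing in $\theta_k$, so they have non-negative covariance, and $-\bar z=\operatorname{Cov}(K\theta_k,u_k)\ge\chi_B$.

Use \eqref{eq:unary} with $j$ uniform on $\{-1,1\}$ and
\[
m_j=\one+jsz,\qquad l_j=l_0(1+js\bar z),\qquad l_0=(1+e^{-\epsilon})/2.
\]
Since $l_0<1<l_0e^\epsilon$, this is admissible for all $s>0$ below a bound that depends only on $B$ and $\epsilon$. We have $\theta^\top m_j=1$. From $l_0(e^\epsilon+1)/2=l_0^2e^\epsilon=1+1/V_0$ we obtain
\[
\sigma_k^2=1/V_0+s^2a_k,\qquad a_k=(1+1/V_0)(2\bar zz_k-\bar z^2)-z_k^2.
\]
The $a_k$ are bounded in terms of $B$ and $\epsilon$, and $\bar a=\bar z^2/V_0-\chi_B\ge\chi_B(\chi_B/V_0-1)\ge\delta$. Proposition \ref{prop:unary}, \eqref{eq:small} and Taylor's formula give
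\[
(V_p^\ast(\theta)/V_0)^{p/2}\le1-\tfrac p2V_0\delta s^2+\mathcal O(s^4)+\mathcal O(1/K),
\]
with constants depending only on $B,\epsilon,p$. Choose $s$ small and then $K_0$ large.

\emph{Part (iv).} Let $S$ be the set in the statement and fix $\alpha\in(0,1)$. Use \eqref{eq:unary} with the three pairs
\[
(l_j,m_j)=(l_0,\one),\qquad(1,\ \one+r_1\one_{S^c}),\qquad(e^{-\epsilon},\ \one-r_2\one_{S^c}),
\]
taken with probabilities $\alpha$, $(1-\alpha)r_2/(r_1+r_2)$ and $(1-\alpha)r_1/(r_1+r_2)$. Then $E\,m_j=\one$ and $\max_j\theta^\top m_j=1+o(1)$. For $k\in S$ we have $\sigma_k^2=\alpha/V_0$. For $k\notin S$, the last two pairs give conditional variances $I+\nu r_1$ and $I-\nu r_2$ by \eqref{eq:dual}, so $\sigma_k^2\ge(1-\alpha)I$. Since $|S|=o(K)$, Proposition \ref{prop:unary} and \eqref{eq:small} give $\limsup V_p^\ast(\theta)\le1/((1-\alpha)I)$. Let $\alpha\to0$ and combine with part (i).

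\emph{Part (v).} Let $\theta'$ be a uniformly random permutation of $\theta$, and fix an output $y$. The variable $x=\theta'^\top g_y$ has mean $\bar g_y$ and variance
\[
\frac{\|H\theta\|^2\|Hg_y\|^2}{K-1}\le\frac12\|\theta\|^2\gamma^2(\min g_y)^2.
\]
The identity $1/x=1/\bar g_y-(x-\bar g_y)/\bar g_y^2+(x-\bar g_y)^2/(x\bar g_y^2)$ then gives $E[1/x]\le(1+\gamma^2\|\theta\|^2/2)/\bar g_y$. Multiplying by $\|Hg_y\|^2$ and summing over $y$,
\[
E\Tr F(\theta';g)\le(1+\gamma^2\|\theta\|^2/2)\Tr F(\one/K;g)\le(1+\gamma^2\|\theta\|^2/2)K/V_0,
\]
where the last step is \eqref{eq:threshold} at the uniform distribution. Some permutation has trace at most this mean, and Lemma \ref{lem:trace} completes the proof.
\end{proof}

\end{document}
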